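# A short proof of the glass transition for kernel density estimators in large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli and Mézard showed that a kernel density estimator built from $n=e^{\alpha d}$ points in dimension $d$ has a glass transition: $\frac1d\log\hat\rho_h^{\mathcal D}(x)$ concentrates, and below a critical bandwidth its limit is smaller than that of $\frac1d\log\mathbb E_{\mathcal D}\hat\rho_h^{\mathcal D}(x)$. We give a short, self-contained proof of this theorem. An exact identity reduces the problem to the expectation of $\min(z,1)$ for a single term $z$ of the sum. One pointwise inequality evaluates this expectation in both phases at once. The same inequality carries the hypothesis on the density over to every $\gamma$-kernel. The proof uses no rate function, counting of energy levels, second moment or Laplace method.

## 1. Introduction

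Let $\mathcal D=\{y_1,\dots,y_n\}$ be independent samples from a density $\rho$ on $\mathbb R^d$. A kernel $K$ and a bandwidth $h$ give the estimate

$$\hat\rho_h^{\mathcal D}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-y_i}h\Big).$$

Biroli and Mézard [1] study this estimate at a point $x$ drawn from $\rho$, when $d\to\infty$ and $(\log n)/d\to\alpha$. Their main theorem [1, Section 4.2] gives the limit of

$$L=\frac1d\log\hat\rho_h^{\mathcal D}(x)$$

in terms of a function $\phi(m)$, the replica free entropy. Above a critical bandwidth $h_G$ the limit is $\phi(1)$. Below it, the limit is the value of $\phi$ at a stationary point $m^*\in(0,1)$.

They obtain this by mapping the estimator to Derrida's Random Energy Model (REM) [2]. For a general law of the energies, the shortest rigorous treatment of the REM that we know is that of Jana and Rao [3]; see also [4]. Starting from the hypotheses of [1], this route has four stages:

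1. Derive a large deviation principle for one energy.
2. Transfer it to the empirical measure of the $n$ energies, by first and second moments.
3. Apply Varadhan's lemma.
4. Solve the resulting constrained problem in each phase, and match the answer with $\phi$ by Legendre duality.

Another route settles the high-temperature phase first and reaches the other phase by convexity. It has been carried out with martingales for polymers on trees [5], and with concentration of measure for the Gaussian REM [6].

Here we prove directly that $L\to\min_{0<m\le1}\phi(m)$, without knowing which phase we are in. The two phases are then the two possible positions of the minimum. Section 2 describes the idea, Sections 3 to 5 give the setting, the statements and an example, and Section 6 contains the whole proof. Section 7 discusses the hypotheses.

## 2. A high-level overview: one term instead of $n$

### 2.1 The idea

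To compare $L$ with a level $t$, write $e^{d(L-t)}=\sum_iz_i$, where the $z_i$ are i.i.d. given $x$. The Laplace transform of this sum factorizes. It shows that the sum is small when $n\,\mathbb E\min(z,1)$ is small, and large when this quantity is large. Now

$$\min(z,1)=\inf_{0<m\le1}z^m,$$

and we show that, to exponential accuracy, the infimum can be taken outside the expectation. Since $n\,\mathbb Ez^m$ grows like $e^{dm(\phi(m)-t)}$, the sum passes from large to small at $t=\min\phi$. The replica parameter $m$ is thus the exponent in the formula above, which also explains the restriction $m\le1$.

### 2.2 Where the ingredients come from

The transform $\mathbb E\exp(-e^{d(L-t)})$ is a standard tool for disordered systems, used by Derrida and Spohn [7] and, for the REM, by Dotsenko [8]. The closest earlier work is that of Merger and Goldt [9]. They write the factorization (6) below for kernel estimators and evaluate it for the hard-sphere kernel.

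The upper bound by fractional moments is classical; see for instance [6, Remark 3]. Lemma 3 is a form of Cramér's tilting argument, which also underlies the Gärtner–Ellis theorem [10]. Exchanging the infimum over $m$ with the expectation is the mechanism behind Chernoff's exponent in hypothesis testing [11].

What we add is the observation that these elementary steps together prove the whole theorem, with Lemma 3 as the only asymptotic estimate. No result from the literature is used in the proof.

## 3. General setup

For each $d$, the points $x,y,y_1,\dots,y_n$ are independent with density $\rho$, and $(\log n)/d\to\alpha\in(0,\infty)$. Put $u=|x-y|^2/d$ and $u_i=|x-y_i|^2/d$.

We say that a positive quantity $Q_d(x)$ **has rate** $a$ if $\frac1d\log Q_d(x)$ converges in probability to the real constant $a$.

### 3.1 Class of kernels

For $\gamma\ge1$, the $\gamma$-kernel of [1] is given by

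$$\frac1{h^d}K\Big(\frac{x-y}h\Big)=e^{-dV(u)},\qquad V(u)=\log h-c_\gamma+\frac{u^\gamma}{2\gamma h^{2\gamma}},\tag{1}$$

with $c_\gamma=-\frac12(\log2\pi+1-1/\gamma)$. Exact normalization at finite $d$ changes $c_\gamma$ by $o(1)$, which affects none of the limits below. The function $V$ is increasing, convex and $C^1$ on $[0,\infty)$.

### 3.2 Class of densities

We work with the pure densities of [1, Section 3.2].

**(H1)** $\mathbb E|x|^2\le Md$ for some constant $M$.

**(H2)** For each $\lambda>0$, $\mathbb E_ye^{-d\lambda u}$ has a rate $F(\lambda)$. The function $F$ is differentiable and not constant.

In [1], $F$ is required to be "well-behaved", and (H2) is how we make this precise. Some such condition is necessary (Section 7). The remark after Theorem 2 covers other readings of it.

### 3.3 The replica free entropy

Let $\bar g(m)$ be the rate of $\mathbb E_ye^{-dmV(u)}$, which exists by Proposition 1 below. This is the function $\bar g(h^2,m)$ of [1]. The replica free entropy is

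$$\phi(m)=\frac{(1-m)\alpha+\bar g(m)}m,\qquad m>0.\tag{2}$$

The last assumption of [1] is needed only for part (b) of the theorem.

**(H3)** $\bar g$ is strictly convex.

## 4. Results

### 4.1 Moments of the kernel

**Proposition 1.** *Under (H2), the rate $\bar g(m)$ exists for all $m>0$, and $\bar g$ is differentiable.*

### 4.2 Glass transition

**Theorem 2** (Biroli–Mézard). *Assume (H1) and (H2), and let $\gamma\ge1$ and $h>0$.*

*(a) In probability over $x$ and $\mathcal D$,*

$$L\longrightarrow f:=\min_{0<m\le1}\phi(m).$$

*(b) Under (H3), there is $h_G=h_G(\alpha)\in[0,\infty)$ such that $\phi'(1)$ has the sign of $h_G-h$. Moreover,*

$$\begin{aligned}
f&=\phi(1)=\lim\tfrac1d\log\mathbb E_{\mathcal D}\hat\rho_h^{\mathcal D}(x)&&\text{if }h\ge h_G,\\
f&=\phi(m^*)<\lim\tfrac1d\log\mathbb E_{\mathcal D}\hat\rho_h^{\mathcal D}(x)&&\text{if }h<h_G,
\end{aligned}$$

*where the limits are in probability and $m^*=(h/h_G)^{2\gamma}$ is the only zero of $\phi'$ in $(0,1)$.*

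*(c) The number $f$ is also the limiting mean: $\mathbb E_{\mathcal D}|L-f|\to0$ in probability over $x$. If the variables $(|x|^2/d)^\gamma$ are uniformly integrable, then $\mathbb E_x\mathbb E_{\mathcal D}|L-f|\to0$ as well.*

**Remark.** The proof uses (H2) only through the conclusion of Proposition 1. The statement in [1] presupposes that conclusion, since it involves $\phi$ and $\phi'$. Our proof therefore applies under any other reading of "well-behaved" that makes $\bar g$ exist and be differentiable.

## 5. An example: Gaussian density

If $y\sim\mathcal N(0,sI)$ and $|x|^2/d\to1$, a Gaussian integral shows that $\mathbb E_ye^{-d\lambda u}$ has rate

$$F_s(\lambda)=-\frac12\log(1+2\lambda s)-\frac\lambda{1+2\lambda s}.\tag{3}$$

So $\rho=\mathcal N(0,I)$ satisfies (H2) with $F=F_1$. For $\gamma=1$ we have $\bar g(m)=m(c_1-\log h)+F_1(m/2h^2)$, and

$$\phi'(1)=\frac12\Big[\log(1+h^{-2})-\frac{h^{-2}}{(1+h^{-2})^2}\Big]-\alpha.\tag{4}$$

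At $\alpha=0.1$ this vanishes for $h_G\approx1.37$, the value found in [1].

## 6. Proofs

### 6.1 A pointwise inequality

The following lemma says that a penalty $w$ costs nothing if it vanishes where the weight $e^{-d\lambda\xi}$ concentrates.

**Lemma 3.** *Let $\xi=\xi_d(x,y)$ take values in an interval $I$. Suppose that $\mathbb E_ye^{-d\lambda\xi}$ has a rate $\Lambda(\lambda)$ for every $\lambda>0$, with $\Lambda$ differentiable. Fix $\lambda>0$ and put $r=-\Lambda'(\lambda)$. If $w:I\to[0,\infty)$ is continuous, $r\in I$ and $w(r)=0$, then $\mathbb E_ye^{-d(\lambda\xi+w(\xi))}$ also has rate $\Lambda(\lambda)$.*

*Proof.* Given $\eta>0$, choose $\varepsilon>0$ such that $w\le\eta$ within distance $\varepsilon$ of $r$. For $0<\delta<\lambda$,

$$1\le e^{d(\eta-w(\xi))}+e^{d\delta(\xi-r-\varepsilon)}+e^{d\delta(r-\varepsilon-\xi)},$$

because one of the three exponents is nonnegative. Multiply by $e^{-d\lambda\xi}$ and average over $y$. The left side has rate $\Lambda(\lambda)$. The last two terms have rates

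$$\Lambda(\lambda\mp\delta)\mp\delta r-\delta\varepsilon=\Lambda(\lambda)-\delta\varepsilon+o(\delta),$$

which are smaller than $\Lambda(\lambda)$ once $\delta$ is fixed small enough. Hence, with probability tending to one,

$$\tfrac12e^{-d\eta}\,\mathbb E_ye^{-d\lambda\xi}\le\mathbb E_ye^{-d(\lambda\xi+w(\xi))}\le\mathbb E_ye^{-d\lambda\xi}.$$

Since $\eta$ is arbitrary, the lemma follows. $\square$

### 6.2 Proof of Proposition 1

We replace $V$ by one of its tangents. (For $\gamma=1$, $V$ is affine and there is nothing to prove.)

The function $F$ is convex and nonincreasing, as a limit of such functions. By (H2), $r(\lambda)=-F'(\lambda)\ge0$ is therefore continuous, nonincreasing, and positive for small $\lambda$. Given $m>0$, the map $\lambda\mapsto mV'(r(\lambda))$ has the same three properties, so it has a fixed point $\lambda>0$.

Let $a+bu$ be the tangent to $V$ at $r=r(\lambda)$, so that $mb=\lambda$. By convexity,

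$$mV(u)=ma+\lambda u+w(u),\qquad w\ge0,\quad w(r)=0.$$

Lemma 3 with $\xi=u$ shows that $\bar g(m)$ exists and equals $F(mb)-ma$.

Since $V(u)\ge a+bu$, we also have $\bar g(m')\le F(m'b)-m'a$ for every $m'>0$. Thus the convex function $\bar g$ is touched from above at $m$ by a differentiable function, so it is differentiable at $m$. $\square$

### 6.3 Proof of Theorem 2(a)

**The minimum is attained.** By (H1), the ball $\{|x|^2\le2Md\}$ has probability at least $1/2$, and $u\le8M$ when $x$ and $y$ both lie in it. Hence $-mV(8M)\le\bar g(m)\le-mV(0)$. It follows that $\bar g(0+)=0$ and $\phi(0+)=+\infty$. So $f=\phi(m_0)$ for some $m_0\in(0,1]$.

**Reduction to one term.** Fix $t\in\mathbb R$ and let $z=n^{-1}e^{-d(V(u)+t)}$. By (2),

$$n\,\mathbb E_yz^m\quad\text{has rate}\quad\psi(m):=m\,(\phi(m)-t).\tag{5}$$

Given $x$, the variable $e^{d(L-t)}$ is a sum of $n$ independent copies of $z$. Therefore

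$$\mathbb E_{\mathcal D}\exp\big(-e^{d(L-t)}\big)=(1-q)^n,\qquad q=\mathbb E_y(1-e^{-z}).\tag{6}$$

Apply Markov's inequality to $1-\exp(-e^{d(L-t)})$ and to $\exp(-e^{d(L-t)})$. As $1-nq\le(1-q)^n\le e^{-nq}$, we get

$$\mathbb P_{\mathcal D}(L\ge t)\le2nq,\qquad\mathbb P_{\mathcal D}(L\le t)\le e^{1-nq}.\tag{7}$$

We estimate $nq$ using

$$\tfrac12\min(z,1)\le1-e^{-z}\le\min(z,1)\le z^m\qquad(0<m\le1).\tag{8}$$

**Above $f$.** If $t>f$, then $\psi(m_0)<0$. By (5) and (8), $nq\to0$ in probability.

**Below $f$.** If $f-\alpha<t<f$, then $\psi>0$ on $(0,1]$, and $\psi(m_0)=m_0(f-t)<\alpha=\psi(0+)$. So $\psi$ attains its minimum over $(0,1]$ at some point $m$. Writing $z=e^{-d\xi}$, we have

$$\min(z,1)=e^{-d(m\xi+w(\xi))},\qquad w(\xi)=\max(\xi,0)-m\xi\ge0.$$

Put $r=-\psi'(m)$. Minimality gives $r=0$ if $m<1$, and $r\ge0$ if $m=1$. Either way, $w(r)=0$. Lemma 3, with $\Lambda=\psi-\alpha$ and $\lambda=m$, shows that $n\,\mathbb E_y\min(z,1)$ has rate $\psi(m)>0$. By (8), $nq\to\infty$ in probability.

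Insert these two limits in (7) and average the probabilities over $x$ by bounded convergence. This gives $\mathbb P(L\ge t)\to0$ for $t>f$, and $\mathbb P(L\le t)\to0$ for $f-\alpha<t<f$. $\square$

### 6.4 Proof of Theorem 2(b)

It remains to locate the minimum. By (1),

$$\bar g(m)=m(c_\gamma-\log h)+G(m/h^{2\gamma}),$$

where $G(\beta)$, the rate of $\mathbb E_ye^{-d\beta u^\gamma/(2\gamma)}$, does not depend on $h$. Differentiating (2) gives

$$m^2\phi'(m)=H(m/h^{2\gamma})-\alpha,\qquad H(\beta)=\beta G'(\beta)-G(\beta).$$

As $G$ is differentiable and strictly convex, $H$ is continuous and strictly increasing. It takes values below $\alpha$, because $\phi(0+)=+\infty$.

Let $\beta_G$ solve $H(\beta_G)=\alpha$, with $\beta_G=\infty$ if there is no solution, and set $h_G=\beta_G^{-1/(2\gamma)}$. Then $\phi'(m)$ has the sign of $m-(h/h_G)^{2\gamma}$. In particular, $\phi'(1)$ has the sign of $h_G-h$. The unique minimizer of $\phi$ on $(0,1]$ is $1$ if $h\ge h_G$, and $m^*=(h/h_G)^{2\gamma}<1$ otherwise.

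Finally, $\mathbb E_{\mathcal D}\hat\rho_h^{\mathcal D}(x)=\mathbb E_ye^{-dV(u)}$ has rate $\bar g(1)=\phi(1)$. $\square$

### 6.5 Proof of Theorem 2(c)

Let $A=|x|^2/d$ and $B=\min_i|y_i|^2/d$. Keeping only the term with the smallest $|y_i|$ gives the first inequality in

$$-\tfrac1d\log n-V(2A+2B)\le L\le-V(0).$$

So $|L-f|\le C(1+A^\gamma+B^\gamma)$, with $C$ independent of $d$. By (H1) and independence, $\mathbb P(B>s)\le(M/s)^n$, so $\mathbb EB^{2\gamma}$ is bounded for large $d$.

For each $R$, the variables $|L-f|\,\mathbf 1_{A\le R}$ are therefore uniformly integrable, and by (a) they tend to $0$ in mean. Since $\mathbb P(A>R)\le M/R$, the first claim follows. If $A^\gamma$ is uniformly integrable, the cutoff is unnecessary, which gives the second. $\square$

## 7. Analysis of the hypotheses

Our statement makes three points more explicit than [1] does. The following examples, all with $\gamma=1$, show why. They are not needed for the proof.

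**Some regularity of $F$ is necessary.** Take $\alpha=0.01$, $h^2=10$ and

$$\rho=(1-e^{-0.02d})\,\mathcal N(0,I)+e^{-0.02d}\,\mathcal N(0,I/2).$$

The rate $F=\max(F_1,F_{1/2}-0.02)$ exists and is strictly convex. With probability tending to one, $x$ and all the $y_i$ come from the first component. Let $\phi_1$ be the replica free entropy of that component alone. By (4), $\phi_1'(1)<0$, so $L\to\phi_1(1)$.

For $m<1$ we have $\phi(m)\ge\phi_1(m)>\phi_1(1)$. Also $\phi(1)>\phi_1(1)$, because (3) gives $F_{1/2}(1/20)-F_1(1/20)>0.021$. The limit of $L$ is thus smaller than $\phi(m)$ for every $m\in(0,1]$.

**The glass phase can be empty.** Let $\rho$ be uniform on the union of the unit balls centred at the points of $\{\pm1\}^d$. Then $F(\lambda)=\log\frac{1+e^{-4\lambda}}2$, and (H1)–(H3) hold. Since $G'\le0$ and $G\ge-\log2$, we have $H\le\log2$. So $h_G=0$ when $\alpha>\log2$.

**Averaging over $x$ needs integrability.** Mix $\mathcal N(0,I)$ with its translate by $e^{\alpha d}(1,\dots,1)$, giving the translate weight $e^{-2\alpha d}$. Then (H1)–(H3) hold with $F=F_1$. With probability $(1-o(1))e^{-2\alpha d}$, the point $x$ comes from the translate, no $y_i$ does, and $L\le-ce^{2\alpha d}$ for a constant $c>0$. As $L$ is bounded above, it follows that $\limsup\mathbb E_x\mathbb E_{\mathcal D}L\le f-c$.
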